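# A Short Proof of the (1/2 − ε)-Approximation for Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calinescu, Chakrabarti, Karloff and Rabani gave a randomized $(1/2-\varepsilon)$-approximation for selecting a most profitable set of interval tasks that share one resource of constant capacity. We give a short proof of their theorem that does not classify tasks by size and whose only outside tool is linear programming. The algorithm is deterministic, and the exponent of its running time is $O(\varepsilon^{-1}\log(1/\varepsilon))$ in place of their $O(\varepsilon^{-2}\log(1/\varepsilon))$.

## 1 Introduction

In the Resource Allocation Problem (RAP), tasks compete for a resource whose supply is the same at all times. An accepted task holds part of the supply for a prescribed period and pays a profit. We want to earn as much as possible without ever exceeding the supply. The case in which all periods coincide is Knapsack, so RAP is NP-hard.

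Formally, the input is a positive integer $B$ and $n$ tasks. Task $i$ has a start time $s_i$, a finish time $t_i>s_i$, a requirement $b_i\le B$ and a profit $p_i$, all nonnegative integers. It is *active* during $[s_i,t_i)$. For a set $U$ of tasks, write $b(U)=\sum_{i\in U}b_i$ and $p(U)=\sum_{i\in U}p_i$. We call $U$ a *packing* if, at every time, its active members have total requirement at most $B$. The largest profit of a packing is denoted by $\mathsf{OPT}$.

### 1.1 Prior Work

After the constant-factor algorithms of Phillips et al. [11] and Bar-Noy et al. [3], Calinescu et al. [6, Theorem 1.4] obtained the ratio $1/2-\varepsilon$ with high probability. They split the tasks at a threshold $\delta B$ and return the better of two packings. For the large tasks they use dynamic programming. For the small tasks they sample from an LP solution and reject what does not fit. Their analysis combines Chebyshev's inequality with a Chernoff-type bound. The exponent of the running time is $O(1/\delta)=O(\varepsilon^{-2}\log(1/\varepsilon))$.

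The simplest earlier proof that we know is due to Chekuri, Mydlarz and Shepherd [7]. It keeps the threshold and divides the small tasks further into geometric size classes. Each class receives a share of the capacity from the LP solution and is then solved by total unimodularity. The small tasks lose a factor $1+O(\sqrt\delta)$ (see also [4, Lemma 3.7]), which for RAP gives a deterministic algorithm with exponent $O(\varepsilon^{-2})$.

Later work allows arbitrary time-varying capacities. In that setting Anagnostopoulos et al. [1] reached the same ratio, and Grandoni, Mömke and Wiese [8] found a polynomial-time approximation scheme. These stronger results have much longer proofs.

### 1.2 Our Results

Fix a rational constant $\varepsilon$ with $0<\varepsilon<1/2$, and put

$$k=\left\lceil \frac1\varepsilon\ln\frac1\varepsilon\right\rceil,\qquad q_j=\left(1-\frac{b_j}{B}\right)^{k}.$$

We also return the better of two packings, but we do not divide the tasks between the two algorithms. Instead we divide the profit of each task $j$. One algorithm accounts for the fraction $1-q_j$ of it, and the other for nearly the fraction $q_j$. Below, $O$ is an optimal packing, and poly is a polynomial in the input length whose degree does not depend on $\varepsilon$.

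**Theorem 1.1.** *A packing $T$ with $p(T)\ge\sum_{j\in O}p_j(1-q_j)$ can be found deterministically in time $(n+1)^k\cdot\mathrm{poly}$.*

**Theorem 1.2.** *A packing $U$ with $p(U)\ge\sum_{j\in O}p_j(q_j-2\varepsilon)$ can be found deterministically in time $\mathrm{poly}$.*

Adding the two bounds gives the main result.

**Theorem 1.3.** *For every rational constant $0<\varepsilon<1/2$, RAP has a deterministic $(1/2-\varepsilon)$-approximation algorithm with running time $(n+1)^k\cdot\mathrm{poly}$, where $k=\lceil\varepsilon^{-1}\ln(1/\varepsilon)\rceil$.*

An irrational $\varepsilon$ can be replaced by a slightly smaller rational, so this implies Theorem 1.4 of [6], including its bound on the exponent.

The proof does without the threshold, the two-case tail estimate and the probability amplification of [6]. It also does without the size classes, the total unimodularity and the class-by-class optimization of [7]. In their place are one short averaging argument and one function that is affine in each variable.

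Several ingredients are borrowed. From [6] come the use of two algorithms, the dynamic program over active sets, and rounding with a feasibility test at start times. Our function is an exponential-moment pessimistic estimator, in the sense of Raghavan [12], for rounding with alteration (see [2]). Damping sampling probabilities by item-dependent factors is known as attenuation [5]. Removing a few tasks per time point to leave slack for the others appears in Grandoni et al. [9]. What we add is the division of profit by the factors $q_j$, which makes these ingredients fit together with almost no calculation.

### 1.3 Organization of the Rest of the Paper

Section 2 fixes notation and states the linear program. Section 3 proves the three theorems in order.

## 2 Preliminaries

**Assumption 2.1.** *The tasks are indexed so that $s_1\le s_2\le\dots\le s_n$.*

**Definition 2.2.** *Let $S_i=\{j\le i: t_j>s_i\}$. The* width *of a set of tasks is the largest number of its members that are active at one time.*

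All tasks of $S_i$ are active at time $s_i$. Conversely, if some tasks are active at a common time and $i$ is the largest of their indices, then they all lie in $S_i$. So the requirement and the width of a set $U$ can be checked on the sets $U\cap S_i$ with $i\in U$. In particular,

$$U\text{ is a packing}\iff b(U\cap S_i)\le B\ \text{ for all } i\in U. \tag{1}$$

Bernoulli's inequality and $1+u\le e^u$ give

$$1-kb_j/B\ \le\ q_j\ \le\ e^{-kb_j/B}. \tag{2}$$

We use the standard relaxation of RAP, with discounted profits and a slightly smaller capacity:

$$\begin{aligned}\text{maximize}\quad&\sum_j p_j(q_j-\varepsilon)x_j\\ \text{subject to}\quad&\sum_{j\in S_i}b_jx_j\le(1-\varepsilon)B\quad\text{and}\quad 0\le x_i\le 1\qquad\text{for all } i.\end{aligned} \tag{3}$$

A feasible, bounded linear program with rational data has a rational optimal solution that can be computed in polynomial time [10]. No other cited result is used in the proofs.

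## 3 The Narrow Packing and Rounding Algorithms

### 3.1 Dynamic Programming for Narrow Packings

The first algorithm returns a most profitable packing of width at most $k$. The next two lemmas bound its profit and its running time, and together they prove Theorem 1.1.

**Lemma 3.1.** *Some packing of width at most $k$ has profit at least $\sum_{j\in O}p_j(1-q_j)$.*

*Proof.* View the resource as $B$ separate units. Go through $O$ in order of index, and give task $i$ any $b_i$ units not held by the earlier tasks of $O\cap S_i$. By (1) there are enough. Tasks that are active together now hold disjoint sets of units.

Draw $k$ units independently and uniformly at random, and keep the tasks of $O$ that hold a drawn unit. They form a packing of width at most $k$. Task $j$ is kept with probability $1-q_j$, so the expected profit is the stated sum. □

**Lemma 3.2.** *A most profitable packing of width at most $k$ can be found in time $(n+1)^k\cdot\mathrm{poly}$.*

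*Proof.* Build a layered graph. Layer $0$ has the single vertex $\emptyset$. For $1\le i\le n$, the vertices of layer $i$ are the sets $Y\subseteq S_i$ with $|Y|\le k$ and $b(Y)\le B$. Draw an arc from $X$ in layer $i-1$ to $Y$ in layer $i$ when $Y\setminus\{i\}=X\cap S_i$. Its length is $p_i$ if $i\in Y$, and $0$ otherwise.

With $S_0=\emptyset$ we have $S_i\setminus\{i\}\subseteq S_{i-1}$. Hence a packing $T$ of width at most $k$ gives a path $(T\cap S_i)_{i=0}^n$ of length $p(T)$. Conversely, given a path $Y_0,\dots,Y_n$, let $T=\{i:i\in Y_i\}$. By induction $Y_i=T\cap S_i$, so $T$ is a packing of width at most $k$, and its profit is the length of the path.

It therefore suffices to find a longest path from layer $0$ to layer $n$. The graph is acyclic, each layer has at most $(n+1)^k$ vertices, and each vertex has at most two outgoing arcs. □

### 3.2 Rounding One Variable at a Time

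*Proof (of Theorem 1.2).* Tasks with $q_j=0$ contribute nothing positive to the claimed bound, so delete them from the instance and from $O$. Compute an optimal solution $x$ of (3), and define

$$P_i(z)=\prod_{j\in S_i\setminus\{i\}}\bigl(1+(1-q_j)z_j\bigr),\qquad F(z)=\sum_i p_iz_i\left(q_i-\varepsilon\,\frac{P_i(z)}{P_i(x)}\right).$$

The function $F$ is affine in each variable $z_j$, and $0\le x_j\le 1/q_j$. Starting from $x$, we can therefore move each coordinate in turn to $0$ or to $1/q_j$ without decreasing $F$. Call the final point $z$, and output the set $U$ of those $i$ whose term in $F(z)$ is positive. This takes at most $2n$ evaluations of $F$, on rationals of polynomial length.

*Profit.* The $i$th term of $F(z)$ is at most $p_iz_iq_i\le p_i$, so $p(U)\ge F(z)\ge F(x)$. Now $F(x)$ is the optimal value of (3), and $1-\varepsilon$ times the characteristic vector of $O$ is feasible for (3). Hence

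$$p(U)\ \ge\ (1-\varepsilon)\sum_{j\in O}p_j(q_j-\varepsilon)\ \ge\ \sum_{j\in O}p_j(q_j-2\varepsilon).$$

*Feasibility.* Let $i\in U$. By (2), the constraints of (3) and the choice of $k$,

$$P_i(x)\ \le\ \exp\Bigl(\frac kB\sum_{j\in S_i}b_jx_j\Bigr)\ \le\ e^{k(1-\varepsilon)}\ \le\ \varepsilon e^k.$$

Every factor of $P_i(z)$ is at least $1$. The factor of a task $j\in U$ equals $1/q_j$, because $z_j=1/q_j$. Using (2) again,

$$e^{k\,b(U\cap S_i)/B}\ \le\ \prod_{j\in U\cap S_i}\frac1{q_j}\ \le\ \frac{P_i(z)}{q_i}\ <\ \frac{P_i(x)}{\varepsilon}\ \le\ e^k,$$

where the strict inequality holds because the $i$th term of $F(z)$ is positive. Thus $b(U\cap S_i)<B$, and $U$ is a packing by (1). □

### 3.3 Proof of Theorem 1.3

Compute the packings $T$ and $U$ of Theorems 1.1 and 1.2. Then

$$p(T)+p(U)\ \ge\ \sum_{j\in O}p_j\bigl((1-q_j)+(q_j-2\varepsilon)\bigr)\ =\ (1-2\varepsilon)\,\mathsf{OPT},$$

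so the better of the two has profit at least $(1/2-\varepsilon)\,\mathsf{OPT}$. □
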